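# Tight Support Bounds for a Monitoring Game with Disjoint Monitoring Sets and Bounded Heterogeneous Criticality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milošević, Dahan, Amin, and Sandberg specify equilibrium strategies of a network monitoring game by their marginal probabilities. To use such a strategy, the operator must turn it into a lottery over sensor placements, and the known constructions take up to about one placement per node. We determine, up to constant factors, how many placements are needed in the worst case. We assume $n\ge16$ nodes with disjoint monitoring sets, $b\le n/2$ sensors, and at most $k$ criticality levels, $2\le k\le n$, in a fixed range $[\delta,1]$ with $0<\delta\le1/4$. For an exact equilibrium, the answer is
$$\frac nb+k+\sqrt{k\log n}+\frac{\log n}{\log\log n}.$$
If the loss may exceed the value of the game by $\epsilon\le1/16$, the answer is
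$$\min\Big\{\frac{q\log(1/\epsilon)}{\log q},\ \ q+k+\sqrt{k\log N}+\frac{\log N}{\log\log N}\Big\},$$
where $q=\min\{n/b,1/\epsilon\}$ and $N=\min\{n,1/\epsilon\}$. The upper bounds are constructive. Examples show that neither disjointness nor the lower limit on criticality can be dropped.

## I. Introduction

An operator who has too few sensors to watch a whole infrastructure network can compensate by moving them at random. Every sensor placement in her plan has to be prepared and staffed, so plans with few placements are easier to run [3]–[5]. This raises the question of how few placements an optimal plan can have.

We study this question in the game of Milošević, Dahan, Amin, and Sandberg [1], where components differ in criticality. For disjoint monitoring sets, Theorem 1 of [1] gives the equilibrium probability of placing a sensor at each node. Lemma 1 of [1] shows that some strategy has these marginals. The set cover strategies of [1] are also specified by marginals, and are realized by the cyclic construction of [2]. The follow-up paper [3] treats small support as a design goal and realizes marginals on $n$ nodes with at most $n+1$ placements.

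Bounds of order $n$ are classical in survey sampling [6], [7]. If an error $\epsilon$ is allowed, rounding the marginals gives $O(1/\epsilon)$ placements, and random sampling gives $O(\epsilon^{-2}\log n)$ [8]. Approximate Carathéodory theorems achieve logarithmic dependence on $1/\epsilon$ for interior points, with factors that here depend on $n$ and on the distance to the boundary [9]. The works [4], [5] study how to compute the best strategy of a given support size. We are not aware of earlier matching bounds in terms of the budget, the number of criticality levels, and the accuracy.

We make three contributions. Firstly, we show that marginals which take $k$ values and are bounded away from one can be realized exactly with $O(n/b+k+\sqrt{k\log n}+\log n/\log\log n)$ placements (Theorem 1). For bounded $k$ and $n/b$, this is exponentially smaller than the bound in [3].

Secondly, we show that for marginals bounded away from one and $b\le n/2$, each additional $O(n/b)$ placements divide the error by $n/b$, however many levels there are (Theorem 2).

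Finally, we prove that these constructions are optimal up to constant factors in the worst case, for disjoint monitoring sets, $b\le n/2$, and $k\ge2$ levels in a fixed range (Theorem 3). In particular, the term $\sqrt{k\log n}$ is necessary, so the costs of heterogeneity and of network size do not simply add.

Several tools are borrowed. Batching sorted values so that the errors telescope is the linear grouping of [10]. Rounding one binary digit at a time follows [11]. Obtaining superexponential integers from small systems by means of Hadamard matrices goes back to [12], [13], and such systems were applied to matrix games in [14]. One of our lower bounds is a fooling set argument in the sense of [15].

Section II recalls the game. Sections III and IV construct exact and approximate strategies. Section V proves the lower bounds, and Section VI concludes. The Appendix proves a lemma on step functions.

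## II. Game Description

We use the model of [1], writing $b$ for the budget $b_1$. Each node $j\in\{1,\dots,n\}$ monitors a nonempty set $E_j$ of components. Each component $e$ lies in some monitoring set and has criticality $w_e\in(0,1]$. The operator (P1) selects a *placement*, which is a set $V$ of at most $b$ nodes. The attacker (P2) selects a component $e$. P1 loses $w_e$ if $e\notin\bigcup_{j\in V}E_j$, and loses nothing otherwise.

For a mixed strategy $\sigma$ of P1, let $L(\sigma,e)$ be the expected loss and $\rho_\sigma(j)$ the probability that node $j$ receives a sensor. The value of the game is $L^*=\min_\sigma\max_eL(\sigma,e)$. We call $\sigma$ *$\epsilon$-optimal* if $\max_eL(\sigma,e)\le L^*+\epsilon$. The $0$-optimal strategies are P1's Nash equilibrium (NE) strategies. An $\epsilon$-optimal strategy and an equilibrium attack strategy form an $\epsilon$-NE in the sense of [1]. Conversely, P1's strategy in any $\epsilon$-NE is $2\epsilon$-optimal.

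**Definition 1.** Let $S=S_\delta(n,b,k,\epsilon)$ be the least $s$ with the following property. Every game with $n$ nodes, disjoint monitoring sets, budget $b$, and at most $k$ distinct criticalities, all in $[\delta,1]$, has an $\epsilon$-optimal strategy supported on at most $s$ placements.

In statements about $S$, we assume
$$0<\delta\le\tfrac14,\quad n\ge16,\quad 1\le b\le\tfrac n2,\quad 2\le k\le n,\quad 0\le\epsilon\le\tfrac1{16}.\tag{1}$$
Logarithms have base two, and $1/0=\infty$. We put
$$q=\min\Big\{\frac nb,\frac1\epsilon\Big\},\qquad N=\min\Big\{n,\frac1\epsilon\Big\},\qquad \Psi=\frac{q\log(1/\epsilon)}{\log q},$$
$$\Phi(k,M)=k+\sqrt{k\log M}+\frac{\log M}{\log\log M},$$
where $M$ is read as $16$ if $M<16$. Note that $q\ge2$.

Let $\mathcal P=\{x\in[0,1]^n:\sum_jx_j=b\}$. We identify placements with their indicator vectors. The vertices of $\mathcal P$ are the placements of exactly $b$ nodes, which we call *full*.

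Suppose the monitoring sets are disjoint, and let $w_j$ be the largest criticality in $E_j$. Theorem 1 of [1] can be stated as follows. The value $L^*$ is the unique number for which the marginals
$$\rho^*_j=\max\{0,\,1-L^*/w_j\}\tag{2}$$
sum to $b$, and every strategy with these marginals is an equilibrium strategy. Since $\max_eL(\sigma,e)=\max_jw_j(1-\rho_\sigma(j))$, we obtain two facts.

**(F1)** In a game from Definition 1, every $\sigma$ with $\rho_\sigma\ge\rho^*-\epsilon\mathbf 1$ is $\epsilon$-optimal. Moreover, $\rho^*$ has at most $k$ distinct entries, each at most $1-\delta/2$. Indeed, $n/2\le\sum_j(1-\rho_j^*)\le nL^*/\delta$ gives $L^*\ge\delta/2$.

**(F2)** Let $x\in\mathcal P$ have at most $k$ distinct entries, each at most $3/4$. Give node $j$ a single component of criticality $1/(4(1-x_j))\in[1/4,1]$. Then $L^*=1/4$ and $\rho^*=x$, and every $\epsilon$-optimal $\sigma$ satisfies $\rho_\sigma\ge x-4\epsilon\mathbf 1$.

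## III. Exact Equilibrium Strategies

We first arrange that many nodes have marginals far from both zero and one. We then build a plan with the correct marginals whose number of sensors is only approximately $b$. The nodes with moderate marginals are used to remove the error.

### A. Preliminaries

**Lemma 1.** Let $x\in\mathcal P$ and $\tau>0$. Let $F$ be a set of at most $b/2$ nodes such that $x_j\ge\tau$ on $F$ and $x_j\le\tau$ outside $F$. Then $x=(1-T)y+Tx'$, where $y$ is a mixture of at most $2n/b$ full placements, $0<T\le\min\{1,4\tau\}$, $x'\in\mathcal P$, and:

1. $x'_j\le\max\{x_j,2/3\}$ for all $j$;
2. $x'_j\ge1/4$ for $j\in F$;
3. if $x$ has at most $k$ distinct entries, then $x'$ has at most $3k$.

*Proof.* We maintain demands $d_j$ and a remaining probability $T$ with $\sum_jd_j=bT$. Initially $d=x$ and $T=1$. List the nodes outside $F$ in nonincreasing order of $x_j$.

While $T>4\tau$, perform the following step. Let $F'=\{j\in F:d_j\ge2\tau\}$. Take the next $b-|F'|$ unused nodes of the list as a *batch*, and let $t\le\tau$ be their smallest demand. Play $F'$ together with the batch with probability $t$. Subtract $t$ from these $b$ demands and from $T$.

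After each step, $T>3\tau$. A node of $F$ that was played in every step has $d_j=x_j-(1-T)\le x_jT$. Every other node has $d_j\le2\tau\le2T/3$. Hence $d_j/T\le\max\{x_j,2/3\}\le1$ throughout.

We check that the list does not run out. Call the difference between the largest and smallest entry of $x$ in a batch its *spread*. The spreads sum to at most $\tau$, so the demands left in used batches total at most $b\tau$. If fewer than $b$ unused nodes remain, their demands also total at most $b\tau$. Then $bT\le2b\tau+bT/2$, so $T\le4\tau$ and the procedure has stopped.

Each batch has at least $b/2$ nodes, so there are at most $2n/b$ steps. Set $x'=d/T$ at the end. Property 1 was shown above. Property 2 holds because $d_j\ge\tau$ on $F$ throughout.

For property 3, $d$ takes at most $k$ values on $F$ and at most $k$ on the unused nodes. Each positive value on a used batch corresponds to a strict decrease of the list within that batch. Thus the used nodes carry at most $k-1$ values besides zero. ∎

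A *step function* on $[0,1)$ is constant on each of finitely many half-open intervals. Its *cuts* are its discontinuities. We identify a finite union of half-open intervals with its indicator function.

**Definition 2.** A *move* is a step function with values in $\{-1,0,1\}$ and integral zero. The *size* of a family of moves is the number of its members plus the number of distinct points at which some member has a cut. The family *generates $f$ with weight $W$* if $f$ is an integer combination of its members with coefficients of total absolute value at most $W$.

**Lemma 2.** There is an absolute constant $c_0\ge1$ with the following property. Let $K,M$ be positive integers, and let $f$ be an integer-valued step function with at most $K$ cuts, $|f|\le M$, and integral zero. Then a family of size at most $c_0\Phi(K,M)$ generates $f$ with weight $c_0M$.

The proof is in the Appendix.

### B. Realizing the Marginals Exactly

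**Theorem 1.** Fix $\gamma\in(0,1/3]$. If $x\in\mathcal P$ has at most $k$ distinct entries, each at most $1-\gamma$, then $x$ is a mixture of $O_\gamma(n/b+\Phi(k,n))$ full placements.

*Proof.* Implicit constants may depend on $\gamma$. Put
$$C=\lceil3/\gamma\rceil,\qquad u=\lfloor b/(24c_0C^5)\rfloor.$$
If $u=0$, then $b=O(1)$, and Carathéodory's theorem gives at most $n=O(n/b)$ placements. Assume $u\ge1$, so that $u=\Omega(b)$.

Apply Lemma 1 with $F$ consisting of $\lfloor b/2\rfloor$ nodes with the largest entries, and $\tau$ the smallest of those entries. We have $\tau>0$ because $x$ has at least $b$ positive entries. At the cost of $2n/b$ placements and of tripling $k$, we may thus assume that at least $\lfloor b/2\rfloor$ entries of $x$ are at least $1/4$.

It suffices to find sets $A_j\subseteq[0,1)$ of length $x_j$ such that $\sum_jA_j\equiv b$, with $O(n/b+\Phi(k,n))$ distinct cuts in total. P1 then draws $t$ uniformly from $[0,1)$ and plays $\{j:t\in A_j\}$.

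*Step 1: Initial sets.* Let $I_i=[i/C,(i+1)/C)$, with indices modulo $C$. Sort the nodes by nonincreasing $x_j$ and divide them into consecutive groups of $Cu$ nodes, the last possibly incomplete. Let $\pi_g$ be the smallest entry in group $g$, and let $r_g$ be its spread. Then $\sum_gr_g<1$.

Call a group *regular* if it is complete and $r_g\le1/C$. At most $C$ groups are not regular, and we give their nodes the sets $[0,x_j)$.

For a regular group, let $\chi_g=1$ if $\pi_g\ge1/C$, and $\chi_g=0$ otherwise. Regard $[3/C,1)$ as a circle. Starting at its left endpoint, lay arcs $B_g$ of lengths $\pi_g-\chi_g/C$ end to end around it, one for each regular group. In the same way, lay arcs $R_g$ of lengths $r_g$ around $I_2$. No single arc is longer than its circle, since $\pi_g\le1-\gamma\le1-3/C$ and $r_g\le1/C$.

A node $j$ in a regular group $g$ receives the union of:

- the interval $I_0$, if $\chi_g=1$;
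- the arc $B_g$;
- the initial part of $R_g$ of length $x_j-\pi_g$.

This set has length $x_j$ and avoids $I_1$. Finally, split each regular group into subgroups $0,\dots,C-1$ of $u$ nodes each. Rotate the sets in subgroup $i$ by $i/C$ modulo one.

There are $O(n/b)$ groups. At most $k$ pairs $(g,x_j)$ have $x_j>\pi_g$, because the nodes are sorted. Hence the sets have $O(n/b+k)$ distinct cuts.

*Step 2: The error.* We examine the contributions to $\sum_jA_j$.

- The rotated copies of $I_0$ contribute a constant.
- Before rotation, $\sum_gB_g$ is an integer multiple of $[3/C,1)$ plus one interval. The rotated arcs therefore contribute a constant plus a function with values in $[0,Cu]$ and $O(1)$ cuts.
- The arcs $R_g$ cover each point of $I_2$ at most $C$ times. Their rotated initial parts contribute a function with values in $[0,Cu]$ and $O(k)$ cuts.
- The groups that are not regular contribute a function with values in $[0,C^2u]$ and at most $k$ cuts.

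Since $\sum_jA_j$ has integral $b$, the error $f=b-\sum_jA_j$ has integral zero, has $O(k)$ cuts, and satisfies $|f|\le3C^2u\le n$. By Lemma 2, a family of size $O(\Phi(k,n))$ generates $f$ with weight $3c_0C^2u$. After changing the signs of some moves, all coefficients are nonnegative.

*Step 3: Repair.* Call a move *elementary of type $i$* if it equals $U'-U$ with $U\subseteq I_i$ and $U'\subseteq I_{i+1}$. We claim that every move is a sum of at most $2C^2$ elementary moves, with $O(1)$ new cuts.

Match the negative part of the move to its positive part from left to right, preserving length. Split the matching whenever either side passes to a new interval $I_i$. This gives at most $2C$ pairs $U\subseteq I_i$, $U'\subseteq I_{i+h}$ of equal length, where we take $1\le h\le C$. Put $U_0=U$ and $U_h=U'$. For $0<t<h$, let $U_t$ be the initial segment of $I_{i+t}$ of the same length. Then $U'-U=\sum_{t<h}(U_{t+1}-U_t)$, which proves the claim.

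Thus $f$ is a sum of at most $6c_0C^4u\le b/(4C)$ elementary moves, counted with repetition. They have $O(\Phi(k,n))$ distinct cuts.

In a regular group with $\chi_g=1$, every set of subgroup $i$ contains $I_i$ and avoids $I_{i+1}$. For each $i$, the number of such sets is at least
$$u\Big(\frac{\lfloor b/2\rfloor}{Cu}-1-C\Big)\ge\frac b{3C}-(C+1)u\ge\frac b{4C}.$$
We can therefore assign each elementary move $U'-U$ of type $i$ to its own such node $j$, and replace $A_j$ by $(A_j\setminus U)\cup U'$. This preserves every length and adds $f$ to $\sum_jA_j$, which becomes identically $b$. ∎

Theorem 1 does not involve the monitoring sets. It therefore also applies on overlapping networks to the set cover strategies of [1] and the generalized covering strategies of [3], whenever their marginals are at most $1-\gamma$. Their guarantees depend only on the marginals and are unchanged.

## IV. Approximate Equilibrium Strategies

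Theorem 1 gives no saving when all criticalities differ. We now show that a small error makes a saving possible in that case too.

**Lemma 3.** Fix $\gamma\in(0,1/3]$. Let $x\in\mathcal P$ have entries at most $1-\gamma$, and let $r\ge n/b$. Then $x=(1-t)y+tx'$, where $x'\in\mathcal P$, $0\le t\le1/(2r)$, and $y$ is a mixture of $O_\gamma(r)$ full placements.

*Proof.* Put $m=\lceil2/\gamma\rceil$, $Q=8m^2\lceil r\rceil$, and $z_j=\lfloor Qx_j\rfloor$. The sum $Z=\sum_jz_j$ lies between $(Q-r)b$ and $Qb$. Let $Q'=\min\{\lfloor Z/b\rfloor,Q-m\}$. Then $0\le Z-bQ'\le mb$. Also $Q'\ge(1-\gamma)Q$, because $\gamma Q\ge16m\lceil r\rceil$.

Both $z_j$ and $m-1$ are at most $(1-\gamma)Q$, so
$$\sum_j\min\{z_j,m-1\}\ge\frac{(m-1)Z}{(1-\gamma)Q}\ge mb\,\frac{(1-\gamma/2)^2}{1-\gamma}\ge mb.$$
Hence we can lower each $z_j$ by at most $m-1$ to obtain nonnegative integers $z'_j\le Q'$ with sum $bQ'$.

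List each node $j$ exactly $z'_j$ times in succession, and deal the list cyclically into $Q'$ placements. Each receives $b$ distinct nodes. Play each with probability $1/Q$.

The remaining probability is $T_1=(Q-Q')/Q\ge m/Q$, and each remaining demand $x_j-z'_j/Q$ lies in $[0,m/Q]$. Divide the demands by $T_1$, and apply Lemma 1 with $F=\emptyset$ and $\tau=m/(QT_1)$. After at most $2r$ further placements, the remaining probability is at most $4m/Q\le1/(2r)$. ∎

**Theorem 2.** Let $x$ be as in Theorem 1, with $b\le n/2$, and let $0<\epsilon\le1/16$. There is a strategy $\sigma$ with $\rho_\sigma\ge x-\epsilon\mathbf 1$ that uses
$$O_\gamma\big(\min\{\Psi,\ q+\Phi(k,N)\}\big)$$
placements.

*Proof.* Nodes with $x_j\le\epsilon$ may be discarded, and at most $qb$ nodes then remain. Both constructions use dummy nodes, which are deleted from all placements at the end.

*The first bound.* Add $2b$ dummy nodes with a common marginal, at most $1/2$, that restores the sum to $b$. The resulting vector $\bar x$ has at most $2qb$ entries, each at most $1-\gamma$. Here $\mathcal P$ refers to this new node set.

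We maintain a representation $\bar x=Y+Tx'$, where $x'\in\mathcal P$ and $Y$ is a nonnegative combination of full placements of total weight $1-T$. Initially $T=1$.

The entries of $(\bar x+x')/2$ are at most $1-\gamma/2$. Lemma 3 with $r=2q$ writes this vector as $(1-t)y+tx''$. Therefore
$$(1+T)\bar x=Y+2T(1-t)y+2Tt\,x''.$$
Dividing by $1+T$ gives a representation with $O(q)$ more placements and remaining probability at most $T/q$.

After $\lceil\log(1/\epsilon)/\log q\rceil$ rounds we have $T\le\epsilon$, and so $Y\ge\bar x-\epsilon\mathbf 1$. Assign the probability $T$ to the empty placement. Since $q\le1/\epsilon$, we have used $O(\Psi)$ placements.

*The second bound.* If $n\le1/\epsilon$, apply Theorem 1 to the original vector. Otherwise $N=1/\epsilon$. Put
$$g=\max\{1,\lfloor\epsilon b/(k+1)\rfloor\},\qquad b'=\lfloor b/g\rfloor\le2(k+1)/\epsilon.$$
Divide the remaining nodes into bundles of $g$ nodes with equal marginals, allowing one smaller bundle for each value. Give each bundle $1-\epsilon$ times the marginal of its nodes.

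The bundle marginals sum to at most $b'$. This is clear if $g=1$. If $g>1$, then $b/g\ge(k+1)/\epsilon$, and the sum is at most $(1-\epsilon)(b/g+k)\le b/g-1$. In both cases there are at most $(2q+1)b'$ bundles.

Add $2b'$ dummy bundles with a common marginal to make the sum exactly $b'$. There are now $O(qb')=O(kN^2)$ bundles and at most $k+1$ distinct marginals. Theorem 1 realizes them with $O(q+\Phi(k,N))$ sets of $b'$ bundles. Each set contains at most $b'g\le b$ nodes, and each remaining node $j$ has marginal $(1-\epsilon)x_j$. ∎

## V. Lower Bounds

Throughout this section, we assume (1) and write $s=S$. Call $x$ *admissible* if it is as in (F2). For each admissible $x$, there are vectors $a_1,\dots,a_n\in\{0,1\}^s$ and a probability vector $\theta\in\mathbb R^s$ such that
$$\sum_ja_j\le b\mathbf 1,\qquad a_j\cdot\theta\ge x_j-4\epsilon\quad\text{for all }j.\tag{3}$$
Here $a_j$ records which placements contain node $j$, and $\theta$ lists their probabilities. We pad with empty placements of probability zero if necessary. The implicit constants in Propositions 1–4 are absolute.

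### A. The Budget and the Number of Levels

**Proposition 1.** $S=\Omega(q)$.

*Proof.* Let $n_1=\min\{n,\lfloor b/(8\epsilon)\rfloor\}\ge2b$. Give $n_1$ nodes the marginal $b/n_1>4\epsilon$, and give the others zero. By (3), each of the $n_1$ nodes occurs in some placement. Thus $s\ge n_1/b\ge q/16$. ∎

The next bound uses the fact that an average node occurs in few placements, which limits how precisely its marginal can be tuned.

**Proposition 2.** $S=\Omega(\min\{k,\Psi\})$.

*Proof.* Since $S$ is nonincreasing in $\epsilon$, the case $\epsilon=0$ follows by letting $\epsilon$ tend to zero. The case $k=2$ is trivial. If $1/\epsilon<(600q)^2$, then $\Psi=O(q)$ and Proposition 1 applies. We may therefore assume $k\ge3$ and $(600q)^2\le1/\epsilon<\infty$. In particular, $q=n/b$.

Let $d=\lfloor(k-1)/2\rfloor$. Choose $2d$ disjoint classes, each of $\lfloor n/(2d)\rfloor\ge n/(4d)$ nodes. For $y\in[0,1/(2q)]^d$, give class $i\le d$ the marginal $1/q+y_i$ and class $d+i$ the marginal $1/q-y_i$. Give all other nodes $1/q$. This vector is admissible.

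In (3), the vectors $a_j$ contain at most $sb$ ones in total. The numbers $\xi_j=a_j\cdot\theta-x_j+4\epsilon$ are nonnegative and sum to at most $4\epsilon n$.

Pick one node uniformly from each of the first $d$ classes. In expectation, the picked nodes have at most $4sd/q$ ones, and their $\xi_j$ sum to at most $16\epsilon d$. By Markov's inequality, some choice has at most $12sd/q$ ones and $\sum\xi_j\le48\epsilon d$. Let $A$ be the $d\times s$ matrix whose rows are the vectors $a_j$ of this choice.

Round the entries of $\theta$ down to multiples of $\epsilon/s$, obtaining $\tilde\theta$. Then
$$\|A\tilde\theta-q^{-1}\mathbf 1-y\|_1\le(48+4+1)\epsilon d=53\epsilon d.$$
The number of possible matrices $A$ is at most
$$\sum_{i\le12sd/q}\binom{sd}i\le q^{12sd/q}(1+1/q)^{sd}\le q^{14sd/q}.$$
The number of possible vectors $\tilde\theta$ is at most $\binom{\lfloor s/\epsilon\rfloor+s}{s}\le\epsilon^{-2s}$.

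An $\ell_1$-ball of radius $53\epsilon d$ in $\mathbb R^d$ has volume $(106\epsilon d)^d/d!\le(300\epsilon)^d$. The balls centered at the possible points $A\tilde\theta-q^{-1}\mathbf 1$ cover $[0,1/(2q)]^d$. Hence
$$(2q)^{-d}\le q^{14sd/q}\,\epsilon^{-2s}\,(300\epsilon)^d.$$
Taking logarithms gives
$$\tfrac12\log\tfrac1\epsilon\le\log\frac1{600q\epsilon}\le\frac{14s\log q}q+\frac{2s}d\log\tfrac1\epsilon.$$
Thus $s\ge\Psi/56$ or $s\ge d/8$. ∎

### B. The Sizes of the Criticality Classes

We now vary how many nodes have each level. In the next two proofs we may assume that $N$ exceeds a large absolute constant. By Proposition 1, we may also assume $q\le\log N$, which implies $q=n/b$.

**Proposition 3.** $S=\Omega(\min\{\sqrt{k\log N},\ \log N\})$.

*Proof.* Put
$$d=\min\{\lfloor k/2\rfloor,\lfloor\log N\rfloor\},\quad G=\lfloor N^{1/3}\rfloor,\quad g=\Big\lfloor\frac n{4dG}\Big\rfloor,\quad\eta=\frac1{4qG}.$$
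For large $N$, we have $g\eta\ge n/(32dqG^2)>4n/N\ge4\epsilon n$.

Fix an integer vector $\nu_0\in\mathbb Z^{2d}$ with sum $n$ and entries at least $n/(4d)$. For $y\in\{0,\dots,G-1\}^d$, let $\hat y=(y,-y)$. Form $2d$ classes with sizes and marginals
$$\nu(y)=\nu_0+g\hat y,\qquad p(y)=c(y)\mathbf 1-\eta\hat y,$$
where $c(y)$ is determined by $\nu(y)\cdot p(y)=b$. The sizes are positive and sum to $n$. The marginals have weighted mean $1/q$ and differ by at most $1/(2q)$, so this instance is admissible. For $y\ne y'$,
$$\nu(y)\cdot p(y')+\nu(y')\cdot p(y)=2b+g\eta\|\hat y-\hat y'\|_2^2>2b+8\epsilon n.\tag{4}$$

For each $y$, fix a solution of (3). Append to $a_j$ the unit vector in $\mathbb R^{2d}$ that names the class of $j$. By the conic form of Carathéodory's theorem, the sum of these $n$ extended vectors is a nonnegative combination of at most $s+2d$ of them. Fix such a set of vectors and call it the *signature* of $y$. There are at most $(4d\,2^s)^{s+2d}$ possible signatures.

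Suppose $y\ne y'$ have the same signature. Take the combination belonging to $y$. Its first $s$ coordinates are at most $b$, and its coefficients on class $i$ sum to $\nu_i(y)$. Take the inner product of its first $s$ coordinates with the probability vector belonging to $y'$. Every vector in the signature also occurs in the solution for $y'$, so (3) yields
$$b\ge\nu(y)\cdot p(y')-4\epsilon n.$$
The same holds with $y$ and $y'$ exchanged, contradicting (4).

All $G^d$ signatures are therefore distinct, and
$$d\log G\le(s+2d)(s+\log(4d)).$$
If $s\ge d$, the right side is at most $9s^2$, so $s=\Omega(\sqrt{d\log N})$. If $s<d$, then $s\ge\frac13\log G-\log(4d)=\Omega(\log N)$. ∎

**Proposition 4.** $S=\Omega(\log N/\log\log N)$.

*Proof.* For $n_1\in\{0,\dots,n\}$, put $p=1/q-n_1/(2qn)$. Give the first $n_1$ nodes the marginal $p+1/(2q)$, and give the others $p$. This vector is admissible. Take a solution of (3), and let
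$$z=\max\Big\{\sum_{j\le n_1}\mu_j\ :\ \mu\ge0,\ \sum_j\mu_j=n,\ \sum_j\mu_ja_j\le b\mathbf 1\Big\}.$$
The point $\mu=\mathbf 1$ is feasible. For an optimal $\mu$, (3) gives
$$b\ge\sum_j\mu_j\,a_j\cdot\theta\ge b+\frac{z-n_1}{2q}-4\epsilon n.$$
Hence $n_1\le z\le n_1+8q\epsilon n$.

With slack variables, the program has $s+1$ independent equations with coefficients in $\{0,1\}$. Cramer's rule at an optimal basis gives $z=(\alpha_1n+\alpha_2b)/\alpha_3$, with integers $|\alpha_i|\le(s+2)!$. Each value of $z$ serves at most $8q\epsilon n+1$ values of $n_1$. Therefore
$$\big(2(s+2)!+1\big)^3\ge\frac n{8q\epsilon n+1}\ge\frac N{9\log N},$$
and the claim follows by taking logarithms. ∎

### C. The Worst-Case Number of Placements

**Theorem 3.** Under assumption (1), with constants depending only on $\delta$,
$$S_\delta(n,b,k,\epsilon)=\Theta\Big(\min\Big\{\frac{q\log(1/\epsilon)}{\log q},\ \ q+k+\sqrt{k\log N}+\frac{\log N}{\log\log N}\Big\}\Big).$$
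In particular, $S_\delta(n,b,k,0)=\Theta(n/b+\Phi(k,n))$.

*Proof.* The upper bound follows from (F1) and Theorems 1 and 2 with $\gamma=\delta/2$.

If $k\le\log N$, then $k\le\sqrt{k\log N}\le\log N$, so Propositions 1, 3, and 4 give $S=\Omega(q+\Phi(k,N))$. If $k>\log N$, then $\Phi(k,N)=O(k)$, and Propositions 1 and 2 give $S=\Omega(\min\{\Psi,q+k\})$. ∎

For exact equilibria with $n/b$ bounded, Theorem 3 has three regimes.

| Number of levels | Order of $S$ |
|---|---|
| $2\le k\le\log n/(\log\log n)^2$ | $\log n/\log\log n$ |
| $\log n/(\log\log n)^2\le k\le\log n$ | $\sqrt{k\log n}$ |
| $\log n\le k\le n$ | $k$ |

With no limit on the number of levels, it gives $S=\Theta(\min\{n,\Psi\})$. Thus, under (1), an operator whose sensors number a fixed fraction of the nodes needs $\Theta(\min\{n,\log(1/\epsilon)\})$ placements in the worst case.

The two structural assumptions are needed. First, suppose criticalities may be arbitrarily small. Give $b-1$ nodes the marginal $x_j=1-n^{-2}$, and let the others share the rest of the budget equally. By (2), these are the equilibrium marginals for the criticalities $n^{-2}/(1-x_j)$, which take at most two values. In equilibrium, placements that omit one of the $b-1$ nodes have total probability below $1/n$. Every other node has marginal at least $1/n$, so it must occur together with all $b-1$ of them. This forces $n-b+1$ placements.

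Second, suppose monitoring sets may overlap. For each set $U$ of $b$ nodes, create a component of criticality one that is monitored from exactly the nodes outside $U$. A full placement misses only its own component, and a smaller placement misses several. The only equilibrium strategy of P1 is therefore uniform on all $\binom nb$ full placements.

## VI. Conclusion

We determined the worst-case order of the number of placements needed to implement the equilibrium of [1], exactly or approximately. The result covers disjoint monitoring sets, at most $n/2$ sensors, and criticalities in a fixed range $[\delta,1]$ with $\delta\le1/4$. The number can be far below $n$, and it depends on both the number of levels and the sizes of the classes.

The constants in Theorem 1 are large, and we make no claim about savings on networks of moderate size. Reducing them is one open direction. Another is to identify classes of overlapping networks whose equilibria obey the same bounds.

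## Appendix: Proof of Lemma 2

*Rounding.* Let $h$ be an integer-valued step function with integral zero, and let $m$ be a positive integer. Define $h'=\lceil h/m\rceil$ on $[0,t)$ and $h'=\lfloor h/m\rfloor$ on $[t,1)$. By continuity, some $t\in[0,1]$ makes the integral of $h'$ zero. Then $|h-mh'|<m$, and $h'$ has at most one new cut.

For $m=2$, the function $h-2h'$ is a move, and $|h|\le2^i$ implies $|h'|\le2^{i-1}$ when $i\ge1$. Iterating gives the following statement.

**(B)** If $h$ has at most $K'$ cuts and $|h|\le M'$, where $M'\ge1$, then a family of size $K'+O(\log(2M'))$ generates $h$ with weight $4M'$.

Put $\Lambda=\log M$. If $\Lambda\le\max\{K,4\}$, then (B) proves the lemma. Otherwise, let
$$d=\Big\lceil\min\Big\{\sqrt{\Lambda/K},\ \tfrac12\log\Lambda\Big\}\Big\rceil,\qquad a=2^d\le2\sqrt\Lambda,\qquad M_0=\Big\lceil\frac M{Ka^4}\Big\rceil.$$
Rounding with $m=M_0$ gives $f=M_0f'+g$, where $|g|<M_0$ and $|f'|\le M/M_0+1\le Ka^4+1$. By (B), a family of size $O(Kd)$ generates $M_0f'$ with weight $8M$. It remains to generate $g$.

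*Digits.* Write $g=\sum_ig_iJ_i$, where the intervals $J_i$ partition $[0,1)$ and number at most $K+2$. Let $\ell=\lceil(\log M_0)/d\rceil$, so that $M_0\le a^\ell\le aM_0$. Binary expansion gives
$$g_i=\sum_{0\le t<\ell}\ \sum_{0\le j<d}\beta_{itj}\,a^t2^j,\qquad\beta_{itj}\in\{0,\operatorname{sign}g_i\}.$$

Put $r=2d+2$ and $\mu=2^{-r}=1/(4a^2)$. For $0\le j\le r$, choose an interval $G_{ij}$ of length $2^j\mu|J_i|$, with $G_{ir}=J_i$. The intervals with $j<d$ have total length below $a\mu$, so we take them pairwise disjoint inside $[0,a\mu)$. The functions
$$Y_t=\sum_i\sum_{j<d}\beta_{itj}G_{ij}$$
then take values in $\{-1,0,1\}$, and
$$g-2^r\sum_{t<\ell}a^tY_t=\sum_{i,t,j}\beta_{itj}\,a^t2^j\,\big(J_i-2^{r-j}G_{ij}\big).\tag{5}$$

By (B), each $G_{i,j+1}-2G_{ij}$ is generated with weight $8$ by a family of size $O(1)$. By telescoping, the union of these families generates each $J_i-2^{r-j}G_{ij}$ with weight $8\cdot2^r$. This union has size $O(Kd)$, and it generates (5) with weight $8\cdot2^r\sum_i|g_i|=O(Ka^2M_0)$.

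*Carries.* Let $y_t=\int Y_t$. Then $|y_t|\le(a-1)\mu$ and $\sum_ta^ty_t=\mu\int g=0$. Define
$$\kappa_0=0,\qquad a\kappa_{t+1}=\kappa_t+y_t.$$
Induction gives $|\kappa_t|\le\mu$, and $\kappa_\ell=a^{-\ell}\sum_ta^ty_t=0$.

A *signed interval of mass $\kappa$* is $\operatorname{sign}\kappa$ times an interval of length $|\kappa|$. Let $X_t$ be a signed interval of mass $\kappa_t$ inside $[a\mu,(a+1)\mu)$. Set $X_t=Y_t=0$ and $\kappa_t=0$ for $t\ge\ell$. With $D_t=X_t+Y_t-aX_{t+1}$, we have
$$\sum_{t<\ell}a^tY_t=\sum_{t<\ell}a^tD_t.\tag{6}$$

*Multiplying $a$ carries at once.* Cover $\{0,\dots,\ell-1\}$ by $\lceil\ell/a\rceil$ blocks of $a$ consecutive indices, and fix one block. Let $H$ be the Sylvester–Hadamard matrix of order $a$, with columns indexed by the block. Its entries are $\pm1$, and $H^{\mathsf T}H=aI$.

For each $t$ in the block, choose a signed interval $P_t$ of mass $\kappa_{t+1}$. For each row $u$ of $H$, choose a signed interval $Z_u$ of mass $\sum_tH_{ut}\kappa_{t+1}$. Their total length is at most $(a+a^2)\mu$. Since $(a+1)^2\mu\le1$, we can take them pairwise disjoint inside $[(a+1)\mu,1)$. Intervals of different blocks may overlap.

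The functions
$$P_t-X_{t+1},\qquad Z_u-\sum_tH_{ut}P_t,\qquad X_t+Y_t-\sum_uH_{ut}Z_u$$
are moves. Indeed, the terms of each have disjoint supports, and each has integral zero, the third because $H^{\mathsf T}H=aI$. The same identity gives
$$D_t=\Big(X_t+Y_t-\sum_uH_{ut}Z_u\Big)+\sum_uH_{ut}\Big(Z_u-\sum_{t'}H_{ut'}P_{t'}\Big)+a\,(P_t-X_{t+1}).$$
Thus each $D_t$ is generated with weight $2a+1$.

Each block uses $3a$ moves and $O(a)$ cuts besides those of the $G_{ij}$. By (6), a family of size $O(Kd+\ell+a)$ generates $2^r\sum_ta^tY_t$ with weight
$$4a^2(2a+1)a^\ell=O(a^4M_0).$$

*Totals.* Together, these families generate $f$ with weight $O(M+Ka^4M_0)=O(M+Ka^4)$. This is $O(M)$, since $Ka^4\le16\Lambda^3$. Their total size is
$$O\Big(Kd+\frac\Lambda d+a\Big)=O\Big(K+\sqrt{K\Lambda}+\frac\Lambda{\log\Lambda}\Big)=O(\Phi(K,M)).\qquad∎$$
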